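# A Short Proof of Ryabko's Theorem on Finite-Automata Prediction, with a Correction of Its Rate

Claude

*Autonomous unpublished manuscript*

Ryabko showed that, over a finite alphabet, his prediction method ρ is asymptotically at least as effective on every sequence as any finite automaton. We prove this by regrouping the factors of one product and applying the multinomial theorem, without using entropy. The rate $O(\log n/n)$ printed in the original statement is false for ρ. We obtain the rate $O(1/\log n)$ and show that its order is optimal as a uniform bound over automata with eight states. The printed rate is proved for a modified computable method. Short direct proofs of Ryabko's theorems on Kolmogorov complexity and Hausdorff dimension for binary sequences are also given.

## 1. Introduction

When a sequence comes with no probabilistic model, a prediction method can be judged against a class of competing algorithms. Ryabko [10] proved three theorems of this kind. Two concern Turing machines. The third, which we take as the main one, says that an explicit mixture ρ of Markov predictors competes with all finite automata. Theorems 1–3 below are numbered as in [10].

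We measure effectiveness by Kelly's game [5]. Let $A$ be an alphabet of $m\ge2$ letters. After seeing a word $u$, a method $J$ stakes a fraction $J(a\mid u)$ of its capital on each letter $a$. These fractions sum to 1, and the winning stake is paid back $m$-fold. For $x=x_1\cdots x_n$ put

$$J(x)=\prod_{t=1}^n J(x_t\mid x_1\cdots x_{t-1}),\qquad L_J(x)=\log m+\frac1n\log J(x).\tag{1}$$

Logarithms are binary, $\Lambda$ is the empty word, and $x^{(n)}$ is the prefix of length $n$ of an infinite sequence $x$. Any nonnegative function with $J(\Lambda)=1$ and $\sum_aJ(ua)=J(u)$ arises from a method: stake $J(ua)/J(u)$, or $1/m$ if $J(u)=0$. In particular, a weighted average of such functions defines a method.

Theorem 3 of [10] states that every finite automaton α satisfies

$$L_\alpha(x^{(n)})-L_\rho(x^{(n)})\le \frac{C(\alpha)\log n}{n},\tag{2}$$

and hence that ρ is asymptotically no worse than α. (The method carries a star in that statement, and the worked example in [10] identifies it with ρ.) The argument in [10] concludes only that the difference is at most $o(1)$. In fact **(2) is false**, so either the rate or the method has to change. We prove both corrected forms: the optimality of ρ itself with an explicit rate, and the bound (2), for $n\ge2$, with ρ replaced by a computable method $\hat\rho$.

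We know of two earlier ways to compare automata with Markov predictors. The first, used in [10], cuts the word into blocks. It bounds the automaton by the empirical block entropy through the information inequality, and then needs a coding theorem relating that entropy to ρ. For related work on finite-state gambling and block arguments, see [3, 12].

The second, the simplest we know, is due to Feder, Merhav, and Gutman [4] and Merhav and Feder [9], and is also the basis of the recent paper [1]. It forms the empirical joint distribution of states and overlapping windows and expresses the best attainable losses as conditional entropies. It then averages over window lengths, using the chain rule and the monotonicity of entropy under conditioning. A redundancy bound for ρ completes the argument.

We keep the idea of averaging over window lengths from [4, 9], and the term $(\log|S|)/k$ below is theirs. Our simplification is to read the Markov rules off the automaton instead of fitting them to the word. Their product then telescopes, and the single line (7) replaces the empirical distributions and all the entropy inequalities. Similar rules appear in [11] for data generated by a hidden Markov model.

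The other ingredients are standard and are proved where they are used. Inequality (6) is a crude form of the Krichevsky–Trofimov bound [6]. Mixing over automata, as in $\hat\rho$, is known from [14], and delaying the components of a mixture to make it computable is a common device (see [7]). Section 2 uses the usual counting argument for complexity (see [15]), covers obtained from gambling strategies (see [8, 13]), and the mass distribution principle [2].

Section 2 treats Turing machines. Section 3, which is independent of it, contains the main proof. Section 4 disproves (2) and is not needed for the positive results.

## 2. Prediction by Turing Machines

In this section $A=\{0,1\}$. Let $T$ be the class of methods whose stakes are rational and exactly computable. Let $K(y)$ be the length of a shortest program for $y$ on a fixed optimal machine, so that $K(y)\le|y|+O(1)$.

**Theorem 1.** *For every $J\in T$ and all binary words $y$ of length $n\ge2$,*

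$$L_J(y)\le1-K(y)/n+O(\log n/n),$$

*with a constant depending only on $J$. There are methods $J_1,J_2,\ldots\in T$ such that, uniformly in $y$,*

$$\lim_{s\to\infty}L_{J_s}(y)=1-K(y)/n+O(\log n/n).$$

*Proof.* Let $\mu\ge0$ be the limit of a nondecreasing computable sequence of rational-valued functions on words, with $\sum_{|y|=n}\mu(y)\le2$ for all $n$. We claim that

$$K(y)\le-\log\mu(y)+O(\log n).\tag{3}$$

This is clear if $\mu(y)\le2^{-n}$. Otherwise let $d\ge0$ be the least integer with $\mu(y)>2^{-d}$. Then $d\le n$ and $d\le1-\log\mu(y)$. Given $n$ and $d$, we can enumerate the words of length $n$ on which $\mu>2^{-d}$, and there are fewer than $2^{d+1}$ of them. So $y$ is determined by $n$, $d$, and an index of $d+1$ bits. This proves (3), and the choice $\mu=J$ gives the first assertion.

Now enumerate the halting programs $p_1,p_2,\ldots$ without repetition. Let $z_i$ be the output of $p_i$ followed by infinitely many zeros, and put

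$$\mu_s(y)=2^{-|y|}+\sum_{\substack{i\le s\\ y\text{ is a prefix of }z_i}}\frac{2^{-|p_i|}}{(|p_i|+2)^2}.$$

We have $\mu_s(y)=\mu_s(y0)+\mu_s(y1)$ and $1\le\mu_s(\Lambda)\le1+\sum_{l\ge0}(l+2)^{-2}<2$. Hence $J_s=\mu_s/\mu_s(\Lambda)$ belongs to $T$. The limit $\mu=\lim\mu_s$ satisfies (3), while a shortest program for $y$ gives $\mu(y)\ge2^{-K(y)}(K(y)+2)^{-2}$. Therefore $\lim_s\log J_s(y)=-K(y)+O(\log n)$. ∎

For $\beta\in[0,1]$ define

$$\tilde M_\beta=\Big\{x\in\{0,1\}^\infty:\ \sup_{J\in T}\ \limsup_{n\to\infty}L_J(x^{(n)})\ge\beta\Big\}.$$

To measure its dimension, we read sequences as binary expansions of points of $[0,1]$.

**Theorem 2.** *The Hausdorff dimension of $\tilde M_\beta$ is $1-\beta$.*

*Proof.* Fix $\gamma<\beta$. For each $x\in\tilde M_\beta$, some $J\in T$ has $J(x^{(n)})\ge2^{-(1-\gamma)n}$ infinitely often. For given $J$ and $n$, at most $2^{(1-\gamma)n}$ words satisfy this inequality. For any $N$, the dyadic intervals of these words with $n\ge N$ cover all the sequences associated with $J$. If $d>1-\gamma$, the $d$th powers of their lengths sum to at most $\sum_{n\ge N}2^{(1-\gamma-d)n}$, which tends to 0. Since $T$ is countable, the dimension is at most $1-\gamma$, and hence at most $1-\beta$.

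For the lower bound we may assume $\beta<1$. Write $\beta=\sum_{i\in I}2^{-i}$ with $I\subset\{1,2,\ldots\}$. The progressions $Z_i=\{t:t\equiv2^{i-1}\bmod 2^i\}$ are disjoint and have densities $2^{-i}$. Those with $i>r$ consist of multiples of $2^r$, so $Z=\bigcup_{i\in I}Z_i$ has density β.

Let $E$ be the set of sequences that vanish on $Z$. Consider the method that stakes everything on 0 at times in $Z_i$ with $i\in I$, $i\le r$, and stakes evenly at other times. It belongs to $T$, and on $E$ its effectiveness tends to $\sum_{i\in I,\,i\le r}2^{-i}$. As $r$ is arbitrary, $E\subset\tilde M_\beta$.

Fill the positions outside $Z$ with independent fair bits, and fix $0<d<1-\beta$. Every prefix of length $n$ then has probability at most $C2^{-dn}$, for a constant $C$. An interval of length $h\in[2^{-n-1},2^{-n})$ meets at most two dyadic intervals of length $2^{-n}$, so its probability is at most $4Ch^d$. Every cover of $E$ by intervals of lengths $h_i<1$ therefore has $\sum h_i^d\ge1/(4C)$. Thus the dimension is at least $d$. ∎

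## 3. Prediction by Finite Automata

An automaton α has a finite set $S$ of states, an initial state, and a transition function $S\times A\to S$. Each state prescribes a distribution of stakes, which may be arbitrary real numbers in $[0,1]$. We write $\alpha_s$ for the same automaton started in state $s$.

Both ρ and $\hat\rho$ are mixtures of *counting methods*. A counting method κ has a delay $d\ge0$. It assigns to each time $t>d$ a *context* $g_t$, which lies in a finite set $G$ and is determined by $x_1\cdots x_{t-1}$. At times $t\le d$ it stakes $1/m$ on each letter. At a time $t>d$ it stakes

$$\frac{r_a+1/2}{r+m/2}$$

on $a$. Here $r$ counts the times $t'$ with $d<t'<t$ and $g_{t'}=g_t$, and $r_a$ counts those among them with $x_{t'}=a$.

Let $\rho_k$ be the counting method with delay $k$ whose context is the last $k$ letters. Next, list effectively all finite transition tables with an initial state as $D_0,D_1,\ldots$. Let $\hat\rho_k$ be the counting method with delay $k$ whose context is the state of $D_k$ after reading $x_1\cdots x_{t-1}$. Put

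$$\rho(x)=\sum_{k\ge0}\lambda(k)\rho_k(x),\qquad\hat\rho(x)=\sum_{k\ge0}\lambda(k)\hat\rho_k(x),$$

where $\lambda=(\frac12,\frac14,\frac1{16},\ldots)$ is the probability distribution used in [10]. We need only that its values are positive, nonincreasing, computable rationals with $-\log\lambda(k)=O(\log(k+2))$. All components with $k\ge|x|$ equal $m^{-|x|}$, so both methods have exactly computable rational stakes.

Multiplying out the stakes of $\rho_k$ gives the gamma-function formula of [10], so ρ is the method defined there. For example, with $A=\{0,1\}$,

$$\rho_0(0101)=\tfrac12\cdot\tfrac14\cdot\tfrac12\cdot\tfrac38,\qquad \rho_1(0101)=\tfrac12\cdot\tfrac12\cdot\tfrac12\cdot\tfrac34,$$

and $\rho_k(0101)=1/16$ for $k\ge2$. Hence $\rho(0101)=13/256$, as in [10].

**Theorem 3.** *Let α be an automaton with state set $S$, and let $x\in A^n$, $n\ge2$.*

(a) *For every integer $k\ge1$,*

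$$L_\alpha(x)-L_\rho(x)\le\frac{\log|S|}{k}+\frac{2m^k\log(2n)-\log\lambda(k)}{n}.\tag{4}$$

*In particular, $L_\alpha(x)-L_\rho(x)\le C_m\log(2|S|)/\log n$, where $C_m$ depends only on $m$.*

(b) *There is a constant $C(\alpha)$, independent of $x$ and $n$, such that*

$$L_\alpha(x)-L_{\hat\rho}(x)\le\frac{C(\alpha)\log n}{n}.\tag{5}$$

*Proof.* We begin with an auxiliary inequality. For any counting method κ and any probability distributions $q(\cdot\mid g)$, $g\in G$,

$$\prod_{d<t\le n}q(x_t\mid g_t)\le m^d(2n)^{(2m-1)|G|}\,\kappa(x).\tag{6}$$

Write $(z)_i=z(z+1)\cdots(z+i-1)$. For $1\le i\le n$ we have

$$(\tfrac12)_i\ge\frac{(i-1)!}2\ge\frac{i!}{2n},\qquad(\tfrac m2)_i\le(m)_i=i!\prod_{j=1}^{m-1}\Big(1+\frac ij\Big)\le i!\,(2n)^{m-1},$$

and the outer inequalities also hold for $i=0$. Suppose the context $g$ occurs $r$ times in all, $r_a$ of them with outcome $a$. The stakes of κ at those times multiply to

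$$\frac{\prod_a(1/2)_{r_a}}{(m/2)_r}\ \ge\ (2n)^{1-2m}\,\frac{\prod_ar_a!}{r!}\ \ge\ (2n)^{1-2m}\prod_aq(a\mid g)^{r_a}.$$

The last step says that one term in the multinomial expansion of $(\sum_aq(a\mid g))^r=1$ is at most 1. Multiplying over $g$ and including the initial uniform stakes gives (6).

(a) Let $Q=|S|^{-1}\sum_{s\in S}\alpha_s$. This is a prediction method. Show it only the last $j$ letters at each time, and let

$$M_j=\prod_{j<t\le n}Q(x_t\mid x_{t-j}\cdots x_{t-1})$$

be the product of its stakes. Let $p_t$ be the stake of α on $x_t$, and put $e(i)=\min(i+k-1,n)$. Then

$$\boxed{\ \prod_{j=0}^{k-1}M_j=\prod_{i=1}^nQ(x_i\cdots x_{e(i)})\ \ge\ \prod_{i=1}^n\frac{p_i\cdots p_{e(i)}}{|S|}\ \ge\ \frac{\alpha(x)^k}{|S|^n}.\ }\tag{7}$$

The equality collects the factors with the same value of $i=t-j$ and uses (1). The first inequality keeps one term of $Q$, the one for the state of α just before $x_i$. The second holds because each $p_t\le1$ appears at most $k$ times.

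By (7), some $j<k$ has $\alpha(x)\le|S|^{n/k}M_j$. Apply (6) to $\rho_j$, for which $d=j$ and $|G|=m^j$. Since $m^j\le(2n)^{m^j}$ and $\lambda(j)\ge\lambda(k)$,

$$\alpha(x)\le|S|^{n/k}(2n)^{2m^{j+1}}\rho_j(x)\le|S|^{n/k}(2n)^{2m^k}\rho(x)/\lambda(k).$$

Taking logarithms gives (4). The choice $k=\lceil\frac12\log_mn\rceil$ has $m^k\le m\sqrt n$ and gives the last assertion of (a).

(b) Let $D_k$ be the transition table of α. Discard the first $k$ stakes of α, which are at most 1, and apply (6) to $\hat\rho_k$:

$$\alpha(x)\le m^k(2n)^{(2m-1)|S|}\,\hat\rho(x)/\lambda(k).$$

Since $k$ depends only on α, this gives (5). ∎

To illustrate the equality in (7), take $k=3$ and $n=4$:

$$\begin{array}{llll}
Q(x_1)&Q(x_2)&Q(x_3)&Q(x_4)\\
Q(x_2\mid x_1)&Q(x_3\mid x_2)&Q(x_4\mid x_3)&\\
Q(x_3\mid x_1x_2)&Q(x_4\mid x_2x_3)&&
\end{array}$$

The rows multiply to $M_0,M_1,M_2$. The columns multiply to $Q(x_1x_2x_3)$, $Q(x_2x_3x_4)$, $Q(x_3x_4)$, $Q(x_4)$.

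The method $(\rho+\hat\rho)/2$ loses at most $1/n$ in effectiveness to either component. It therefore has the rate printed in (2) and keeps, up to $1/n$, every lower bound on the effectiveness of ρ.

## 4. The Efficiency of the Method ρ for a Class of Random Processes

It remains to justify the change of rate. We use a process that repeats a bit after a random delay. A short context misses the bit, and a long context has usually not been seen before.

**Theorem 4.** *Let $A$ be any finite alphabet containing $0$ and $1$.*

(a) *For every $\varepsilon\in(0,1)$ there are an eight-state automaton α with rational stakes and a sequence $x\in A^\infty$ such that, for infinitely many $n$,*

$$L_\alpha(x^{(n)})-L_\rho(x^{(n)})\ge n^{-\varepsilon}.$$

*Thus (2) fails even if the constant is allowed to depend on $x$.*

(b) *For infinitely many $n$ there are an eight-state automaton α with rational stakes, depending on $n$, and a word $x\in A^n$ such that*

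$$L_\alpha(x)-L_\rho(x)\ge\frac1{400\log n}.$$

*Proof.* Fix a rational $\delta\in(0,1)$. Concatenate independent blocks of the form

$$0u_1\,0u_2\cdots0u_r\,1\,c.$$

Here $\Pr(r=i)=\delta(1-\delta)^i$ for $i\ge0$, the $u_i$ are independent fair bits, and the *check letter* $c$ equals $u_1$ (or 0 if $r=0$). The mean length of a block is $2/\delta$. Note that an occurrence of 11 can end only at one of the last two letters of a block.

The following automaton α stakes the conditional probabilities of this process. Its initial state is $F$, the index $b$ ranges over $\{0,1\}$, and unspecified transitions are arbitrary.

| State | Stakes on 0, 1 | Next state after 0, 1 |
|---|---|---|
| $F$ | $1-\delta,\ \delta$ | $B,\ C_0$ |
| $B$ | $1/2,\ 1/2$ | $F_0,\ F_1$ |
| $F_b$ | $1-\delta,\ \delta$ | $B_b,\ C_b$ |
| $B_b$ | $1/2,\ 1/2$ | $F_b,\ F_b$ |
| $C_b$ | everything on $b$ | $F,\ F$ |

Let $X_N$ be the word formed by the first $N$ blocks. Its possible values form a prefix-free set, and each value $w$ has probability $\alpha(w)$.

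Fix $N$ and put $\ell=\lceil\log N\rceil+3$. Call one of the first $N$ blocks *good* if

- $r\ge\ell+2$, $u_1\ne u_2$, and $u_r=1$;
- the word $v=0u_{r-\ell+1}\cdots0u_r1$ does not occur in the concatenation of the preceding blocks.

Of the $2^\ell$ possible words $v$, half end in 11. At most $2N\le2^{\ell-2}$ of these occur in the preceding blocks. Hence, whatever those blocks are, the next one is good with probability at least

$$\gamma=(1-\delta)^{\ell+2}/8.$$

Exchange $u_1$ and $u_2$ in a good block and flip its check letter. The result is a good block of the same probability. We claim that, for every $k$, the stakes of $\rho_k$ at the check letter are the same for the two blocks.

- If $k\le1$, the exchange swaps the initial segments 00010 and 01000. This preserves the context and the counts of letters and of adjacent pairs.
- If $2\le k\le2\ell$, the context is a suffix of $v$ ending in 11. Its earlier occurrences all end in preceding blocks, so neither they nor the letters following them change.
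- If $k\ge2\ell+1$, either the delay has not expired or the context ends in $v$ and is new. All stakes are then $1/m$.

As the two check letters differ, the stake of $\rho_k$ on the correct one averages at most $1/2$ over the pair. Let $V_k$ be the product of the stakes of $\rho_k$ on the check letters of good blocks. Conditioning on one block at a time gives

$$\mathbb EV_k\le(1-\gamma/2)^N\le e^{-\gamma N/2}.$$

All $V_k$ with $k\ge2\ell+1$ coincide, so $V=\max_kV_k$ satisfies $\mathbb EV\le(2\ell+2)e^{-\gamma N/2}$.

We must also show that ρ cannot recover this loss at the other letters. Whether a block is good is known before its check letter. So there is a method $\sigma_k$ that stakes everything on $u_1$ at the check letters of good blocks and follows $\rho_k$ elsewhere. Put $\sigma=\sum_k\lambda(k)\sigma_k$ and $U=\sigma(X_N)/\alpha(X_N)$. Since $\rho_k(X_N)=V_k\,\sigma_k(X_N)$, we have

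$$\rho(X_N)/\alpha(X_N)\le UV.$$

Also $\mathbb EU=\sum_w\sigma(w)\le1$, because the sum runs over a prefix-free set.

By Markov's inequality, $U\le e^{\gamma N/8}$ and $V\le e^{-3\gamma N/8}$ outside an event of probability at most $(2\ell+3)e^{-\gamma N/8}$. Outside that event,

$$L_\alpha(X_N)-L_\rho(X_N)\ge\frac{\gamma N}{4|X_N|}.\tag{8}$$

For (a), choose δ with $\eta=-\log(1-\delta)<\varepsilon$. Then $\gamma\ge(1-\delta)^6N^{-\eta}/8$, so the exceptional probabilities are summable over $N$. By the Borel–Cantelli lemma and the strong law of large numbers, almost surely (8) holds for all large $N$ and $|X_N|/N\to2/\delta$. The right side of (8) then eventually exceeds $|X_N|^{-\varepsilon}$.

For (b), take $\delta=1/\ell$. As $N\to\infty$, we have $\gamma\to1/(8e)$, and the exceptional probability tends to 0. By Markov's inequality, $|X_N|\le4N\ell$ with probability at least $1/2$. So for every large $N$ there is a word of length $n\ge2N$ on which $L_\alpha-L_\rho\ge\gamma/(16\ell)$. Since $\ell\le\log n+3$ and $128e<400$, the assertion follows. ∎
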